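# Partial Algorithmic Transparency With Strategic Users: Shortlists and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a firm gain by telling users something about its algorithm? Wang, Huang, Jasin and Singh compare hiding with revealing the cheaply gamed correlational feature in a hiring algorithm. We keep their market and parametric assumptions, model the pool from which that feature is drawn, and allow any truthful public disclosure about which features are used. Features in the pool are equally predictive and independent given talent. Users know their own values and can alter each at cost $\varepsilon$. We show that a published shortlist of order $1/\varepsilon$ features turns gaming into a screening device.

For an algorithm that reads $m$ features of accuracy $\lambda$, we determine the limit of the firm's best equilibrium payoff as $\varepsilon\to0$, except at two boundary values of the education costs. Suppose education costs high-talent users less than the wage. The limit is then the first best if education costs low-talent users more than $(1-\lambda)^m$ times the wage. Below this threshold, no policy approaches the first best, even with commitment to the hiring rule. When education costs everyone less than the wage, we also prove that the first best cannot be approached unless high-talent users spend a non-vanishing amount on gaming.

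## 1 Introduction

Firms often defend the secrecy of their algorithms by pointing to features that predict well and are easy to fake. Wang et al. (2020) show that revealing such a feature can nevertheless benefit the firm. Once it has been gamed away, applicants must compete on a productive feature such as education. The firm gives up information and obtains investment in return.

Our study starts from their explanation of why secrecy prevents gaming. Each correlational feature is nearly free to change, but there are many of them, and applicants do not know which one counts. The cost of gaming thus depends on how many candidates an applicant must cover, and disclosure determines that number. Transparency sets it to one, and opacity makes it prohibitive.

We ask three questions. First, can an intermediate disclosure deliver both information and investment? Second, what is the most that any disclosure can achieve? Third, what must applicants pay for it?

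We use the hiring model of Wang et al., with high-talent ($H$) and low-talent ($L$) agents, a wage normalized to 1, and education costs $C_H<C_L$. We add a large pool of conditionally independent features of accuracy $\lambda$. Agents know their own values and can change each one for $\varepsilon$. The algorithm reads $m$ of these features, where $m=1$ is the original case. The firm can disclose truthfully but cannot commit to a hiring rule.

Our first result is that **a shortlist with one secret feature supports almost perfect screening** when $C_H<1$, $C_L>1-\lambda$ and $\varepsilon$ is small. An applicant who gets educated also repairs every listed feature on which she is low. The firm chooses the length of the list so that education and repairs together are worthwhile for almost all $H$ types and almost no $L$ types. In the following example, half the agents are of type $H$, $\lambda=0.6$, $C_H=0.3$, $C_L=0.7$, and talent and education add 1.9 and 0.2 to productivity.

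| Policy | Firm's payoff |
|---|---|
| Transparent equilibrium of Wang et al. | 0.15 |
| Opaque equilibrium of Wang et al. | 0.183 |
| Best with commitment, if $\varepsilon$ and gaming expenditure vanish | 0.44 |
| Equilibrium with a list of 90 features and $\varepsilon=0.01$ | above 0.54999 |
| First best | 0.55 |

Our second result is **the exact limit of the firm's best equilibrium payoff over all disclosure policies**, for every $m$ and all costs with $C_H\ne1$ and $C_L\ne(1-\lambda)^m$. For $C_H<1$, this limit jumps to the first best as $C_L$ crosses $(1-\lambda)^m$.

Our third result is that **almost perfect screening requires enough features, a long list, and real spending on gaming** when $C_L<1$. These lower bounds hold even with commitment. The thresholds for the number of features and the length of the list are asymptotically tight. The last bound covers opacity, transparency, and any garbling of the firm's information under either, and it gives the third row of the table.

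Section 2 reviews related work, Section 3 sets out the model, Section 4 gives the results, and Section 5 concludes. Proofs are in the appendix.

## 2 Literature

**Signaling Games.** The separation we obtain follows the logic of costly signals (Spence 1973) and ordeals (Nichols and Zeckhauser 1982). Daley and Green (2014) study signaling alongside an informative grade, and Si and Zhou (2026) show that greater precision can hurt a receiver who cannot commit. A known remedy for such problems is to underuse or garble information (Frankel and Kartik 2022, Ball 2025). In a class of two-action signaling games, garbling attains the receiver's commitment payoff (Whitmeyer 2019). Shortlists exceed the commitment payoff of both scenarios of Wang et al., because they change what it costs to signal.

**Strategic Classification.** A designer can benefit when qualified agents pay to manipulate (Hardt et al. 2016, Perez-Richet and Skreta 2022). Manipulation costs are given in those papers. When a feature is bounded and cheap to fake, raising the threshold cannot separate types, and Ebrahimi and Franceschetti (2026) restore separation through audits. Our features are binary and almost free to fake, and there are no audits.

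**Partial Disclosure.** Lazear (2006) and Ederer et al. (2018) study the incentives created by uncertainty about what is tested. Sun (2021) designs disclosure about the relevance of a manipulable feature. The closest papers are by Cohen et al. (2024) and Hikri and Rosenfeld (2026), in which the learner publishes a set containing its classifier. Cohen et al. give examples with a fixed classifier where this yields perfect accuracy and full release does not. Hikri and Rosenfeld show, with max-min users, that it can beat the best non-strategic classifier in the class. They also state the intuition we use: preparing for several possible tests is easier for qualified applicants.

We contribute an exact solution over all public disclosures, with matching lower bounds. It applies to expected-utility agents, a firm without commitment, a vanishing cost per feature, and features that may be barely predictive.

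## 3 Model

There is a unit mass of agents, a share $\theta\in(0,1)$ of whom are of type $H$. An agent of type $T$ chooses education $e\in\{0,1\}$ at cost $eC_T$, where $0<C_H<C_L$. If hired, she produces $\alpha\mathbf 1\{T=H\}+\beta e$ and is paid 1. Fix $\lambda\in(1/2,1)$ and write
$$q=1-\lambda,\qquad \rho=q/\lambda .$$

Each agent has values $X\in\{0,1\}^N$ on $N$ candidate features. Given her type, these are independent and equal 1 with probability $\lambda$ for type $H$ and $q$ for type $L$. She observes $X$ and may present any $Y\in\{0,1\}^N$ at cost $\varepsilon d(X,Y)$, where $d$ is Hamming distance. We take $N\ge m+2m/\varepsilon$. In every limit $\varepsilon\to0$, all parameters other than $N$ are fixed.

The algorithm reads $e$ and the coordinates $Y_J$, where $J$ is a set of $m$ candidates. The firm knows $J$, and the agents' prior on it is uniform. A disclosure policy sends a public message whose distribution depends on $J$, leaving agents with a posterior $p$.

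Every $p$ can be induced up to relabeling: draw $J_0\sim p$ and a uniform permutation $\pi$, set $J=\pi(J_0)$, and announce $\pi$. Payoffs under a general policy are averages over its posteriors, so we identify a policy with $p$. Transparency is a point mass. Opacity is the uniform distribution, under which no one games, since a change gains at most $m/N<\varepsilon$.

### 3.1 The Firm's Utility

A hiring rule assigns a probability $P(J,e,y)$ to each *state* $(J,e,y)$, where $y\in\{0,1\}^J$. Define
$$a_e=\theta(\alpha+\beta e-1),\qquad b_e=(1-\theta)(1-\beta e).$$
Let $h_e$ and $\ell_e$ be the fractions of $H$ and $L$ types who choose $e$ and are hired. Put $h=h_0+h_1$ and $\ell=\ell_0+\ell_1$. The firm earns $\Pi=\sum_e(a_eh_e-b_e\ell_e)$.

The *first best* is $a_1$: all $H$ types are educated and hired, and nobody else is hired. Under the assumptions below, the loss $\Lambda=a_1-\Pi$ satisfies
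$$\Lambda\ge a_1(1-h)+b_1\ell. \tag{1}$$

Given $J$, the *surplus* of a state is $a_e$ times the fraction of $H$ types in it, minus $b_e$ times the fraction of $L$ types in it. A best response hires in states with positive surplus and rejects in states with negative surplus.

### 3.2 The Agents' Utility

Let
$$F_e(y)=\mathbb E_{J\sim p}P(J,e,y_J),\qquad U_e(x)=\max_y\{F_e(y)-\varepsilon d(x,y)\}.$$
An agent chooses $e$ to maximize $U_e(X)-eC_T$. Her utility cannot exceed her probability of being hired, so
$$\ell\ge \mathbb E_L U_e(X)-C_L\qquad(e=0,1). \tag{2}$$

As in the transparent scenario of Wang et al., the firm announces a rule, which must form a Nash equilibrium with the agents' choices. Let $V_m(\varepsilon)$ be the supremum of $\Pi$ over policies and equilibria. We do not claim that equilibria are unique. *Commitment* means that agents best respond but the rule need not be a best response.

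### 3.3 Additional Parametric Assumptions

We maintain the three assumptions of Wang et al. (2020), which in our notation read as follows.

**Assumption 1.** $0<\beta<1<\alpha$. Hence $0<a_0<a_1$ and $0<b_1<b_0$.

**Assumption 2.** $\rho b_0<a_0<b_0$.

**Assumption 3.** $\rho a_1<b_1<a_1$.

The whole population is therefore worth hiring if and only if it is educated. At either education level, an ungamed feature splits it into a profitable high group and an unprofitable low group.

## 4 Analysis

### 4.1 Shortlist Scenario

Let $m=1$. The firm publishes $k$ candidates, each equally likely to be the one it reads. The *shortlist rule* hires exactly those agents who are educated and high on that feature.

Repairing a listed zero raises an educated agent's hiring probability by $1/k$. If $k\varepsilon<1$, she repairs all of them. This costs about $qk\varepsilon$ for an $H$ type and $\lambda k\varepsilon$ for an $L$ type. The types separate when $k\varepsilon$ is close to a number $\kappa$ with
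$$\max\Big\{0,\frac{1-C_L}{\lambda}\Big\}<\kappa<\min\Big\{1,\frac{1-C_H}{q}\Big\}. \tag{3}$$

**Theorem 1.** *Let $m=1$, $C_H<1$ and $C_L>q$. Then (3) has a solution $\kappa$. Put $k=\lfloor\kappa/\varepsilon\rfloor$. For all small $\varepsilon$, the shortlist rule is part of an equilibrium with*
$$\Lambda\le a_1e^{-2k\delta_H^2}+b_1e^{-2k\delta_L^2},\qquad \delta_H=\frac{1-C_H}{k\varepsilon}-q,\quad \delta_L=\lambda-\frac{1-C_L}{k\varepsilon}.$$
*The loss is thus exponentially small in $1/\varepsilon$.*

This covers the interiors of regions C1–C4 of Wang et al., which are all the regions where transparency changes education choices.

No educated agent is low on the feature in this equilibrium, so one may ask why the firm would reject such agents. Repeated retraining, which Wang et al. use to motivate their solution concept, gives an answer. Suppose a small share $\nu$ of the population never games and is educated with probability $1/2$, independently of type and features. In each round, the other agents best respond to the current rule, choosing $e=0$ when indifferent. The firm then adopts the rule that hires in exactly the states with positive surplus.

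**Proposition 1.** *In the setting of Theorem 1, let $C_L<1$ and let $\kappa$ avoid a certain finite set. For all small $\nu>0$, and then all small $\varepsilon$, retraining reaches the shortlist rule within four rounds and stays there. This holds from every deterministic initial rule that treats the listed candidates alike.*

### 4.2 The Firm's Best Payoff over All Disclosure Policies

A general policy may weight candidates unequally and correlate the $m$ features. The hiring rule may depend on $J$ and need not be monotone. One obstacle survives all these choices: an $L$ type can match the firm's favorite pattern by luck. Define
$$M_e(J)=\max_yP(J,e,y),\qquad M_e=\mathbb E_{J\sim p}M_e(J).$$

**Lemma 1.** *For every policy, hiring rule and $e$,*
$$\mathbb E_LU_e(X)\ge q^mM_e,\qquad \operatorname{Var}_LU_e(X)\le m\varepsilon/4.$$

The variance is small because features likely to be read are cheap to fix, while the others matter little individually. Nearly every $L$ type can therefore secure about $q^mM_e$. The next theorem shows that this is the only obstacle.

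**Theorem 2.** *For every $m\ge1$,*
$$\lim_{\varepsilon\to0}V_m(\varepsilon)=\begin{cases}a_1&\text{if }C_H<1\text{ and }C_L>q^m,\\ a_1-q^mb_1&\text{if }C_L<q^m,\\ a_0-q^mb_0&\text{if }C_H>1.\end{cases}$$

For $m\ge2$ and $q^m<C_L<1$, our equilibrium has agents in every state, and the firm's best response is strict. It needs no beliefs about empty states. For $m=1$, our constructions for the last two cases are more fragile, since they require indifferent $H$ types to game and indifferent $L$ types not to.

### 4.3 What Perfect Screening Requires

Shortlists are long, and they make good applicants pay for useless changes. We now ask whether another design could avoid these costs, and we allow the firm to commit. Let $g=\varepsilon\,\mathbb E_Hd(X,Y)$ be the average gaming expenditure of $H$ types.

**Theorem 3.** *Fix $m$, $\varepsilon$, a policy and any hiring rule, and let agents best respond.*

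1. *$\Lambda\ge b_1(q^m-C_L)$.*
2. *If $J$ always lies within a list of $k$ candidates, then $\Lambda\ge b_1(1-C_L-\lambda k\varepsilon)$.*
3. *For every integer $n\ge2$,*
$$\Lambda\ge a_1\Big[\rho^m(1-C_L)-n^{2n}(g+\varepsilon)-\frac{3m}{n}\Big].$$

Let $C_L<1$. By part 1, a vanishing loss requires $m\ge\log(1/C_L)/\log(1/q)$, and by Theorem 2 a strict inequality suffices. By part 2, it requires at least $(1-C_L-o(1))/(\lambda\varepsilon)$ listed candidates. When $C_L>q^m$, our constructions come within any factor greater than 1 of that length.

In part 3, let $\varepsilon$ and $g$ tend to zero, and then let $n\to\infty$. This gives
$$\limsup\Pi\le a_1\big[1-\rho^m(1-C_L)\big]. \tag{4}$$
Opacity has $g=0$, and transparency has $g\le m\varepsilon$. Garbling what the firm sees amounts to a randomized hiring rule. All these policies therefore obey (4).

For $m=1$ and $q<C_L<1$, bound (4) is tight. Let an opaque firm commit to rejecting uneducated agents, hiring educated agents who are high, and rejecting educated agents who are low with probability just above $(1-C_L)/\lambda$. In the limit only $H$ types get educated, and just over $\rho(1-C_L)$ of them are rejected.

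### 4.4 The Effect of Predictive Power and of the Unused Features

For $q<C_L<1$, Lemmas 1 and 2 of Wang et al. (2020) give the transparent payoff $a_1-b_1$ and one of the opaque payoffs
$$\lambda a_0-qb_0,\qquad a_1(1-\rho b_0/a_0),\qquad a_1(1-\rho).$$
By Assumptions 1–3, all four are at most $a_1(1-\rho)$. In the limit, a shortlist improves on both scenarios by a factor of at least
$$\frac1{1-\rho}=\frac{\lambda}{2\lambda-1}.$$
This is unbounded as $\lambda\downarrow1/2$. The assumptions can be met for every $\lambda$, for example by $\theta=1/2$, $0<\beta<1-\rho$ and $\alpha=2-\beta$.

Part of the gain arises because $H$ types have fewer unused features to repair. Shortlists can work without that advantage. Consider a *blind variant* with $m=1$, in which agents do not observe $X$. They can only raise candidates to 1, and they pay $\varepsilon$ for each one they select, whatever its initial value. Only the feature in use needs to be predictive.

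**Proposition 2.** *In the blind variant with $C_L<1$, some policy has a first-best equilibrium if and only if an integer $k$ satisfies*
$$1-C_L\le k\varepsilon\le\min\{q,\,1-C_H\}.$$
*Such an equilibrium exists for all small $\varepsilon$ if $C_L>\lambda$, and for no $\varepsilon$ if $C_L<\lambda$.*

### 4.5 Agents' Welfare

We return to the main model. Under Theorem 1, the average utility of $H$ types tends to $1-C_H-q\kappa$, so they prefer the shortest list that separates. No other way of screening perfectly with one feature treats them better.

**Proposition 3.** *Let $m=1$ and $q<C_L<1$. Take any sequence of policies and rules, with or without commitment, along which $\Lambda\to0$. The average utility of $L$ types tends to zero, and that of $H$ types has limit superior at most*
$$1-C_H-\rho(1-C_L).$$
*Shortlists approach this bound as $\varepsilon\to0$ and then $\kappa\downarrow(1-C_L)/\lambda$.*

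These are exactly the utilities in opaque case 5 of Wang et al., which applies in their region C3. They show that the firm never prefers transparency there. In that region, a shortlist multiplies the firm's opaque payoff by almost $\lambda/(2\lambda-1)$, at an arbitrarily small cost to either type.

## 5 Conclusion

### 5.1 Summary of Results

When the candidate features are modeled explicitly, disclosure sets the price of gaming. For $C_H<1$ and $C_L>(1-\lambda)^m$, the right price yields an equilibrium that approaches the first best as $\varepsilon\to0$. For smaller $C_L$ no disclosure does so, and we have found the exact limiting loss.

### 5.2 Implications for Managers

A feature can be useful even when every serious applicant games it. In Theorem 1, it predicts nothing among educated applicants, yet checking it determines who gets educated. Judging features only by predictive power would miss this value.

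### 5.3 Implications for Public Policy

Disclosing the factors an algorithm *may* use need not be a midpoint between opacity and transparency. It can give the firm more than either, while inducing wasteful effort that is negligible under both.

### 5.4 Future Research Directions

Our results rely on truthful disclosure, a fixed number of features read, and gaming costs that add across features. A tool that alters many features for one fee would undermine the construction. We have not determined the best payoff under worst-case equilibrium selection, or the least gaming expenditure needed when $m\ge2$.

## References

Ball, I. (2025). Scoring strategic agents. *American Economic Journal: Microeconomics* 17(1).

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Cohen, L., S. Sharifi-Malvajerdi, K. Stangl, A. Vakilian, and J. Ziani (2024). Bayesian strategic classification. arXiv:2402.08758.

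Daley, B., and B. Green (2014). Market signaling with grades. *Journal of Economic Theory* 151.

Ebrahimi, R., and M. Franceschetti (2026). Strategic classification has a missing lever: Audit risk. arXiv:2609.22534.

Ederer, F., R. Holden, and M. Meyer (2018). Gaming and strategic opacity in incentive provision. *RAND Journal of Economics* 49(4).

Frankel, A., and N. Kartik (2022). Improving information from manipulable data. *Journal of the European Economic Association* 20(1).

Hardt, M., N. Megiddo, C. Papadimitriou, and M. Wootters (2016). Strategic classification. *ITCS*.

Hikri, I., and N. Rosenfeld (2026). Ambiguous strategic classification. arXiv:2606.10137.

Lazear, E. P. (2006). Speeding, terrorism, and teaching to the test. *Quarterly Journal of Economics* 121(3).

Nichols, A. L., and R. J. Zeckhauser (1982). Targeting transfers through restrictions on recipients. *American Economic Review* 72(2).

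Perez-Richet, E., and V. Skreta (2022). Test design under falsification. *Econometrica* 90(3).

Si, S., and Y. Zhou (2026). Pitfall of precision in noisy signaling. arXiv:2605.13039.

Spence, M. (1973). Job market signaling. *Quarterly Journal of Economics* 87(3).

Sun, J. (2021). Algorithmic transparency. Working paper, Singapore Management University.

Wang, Q., Y. Huang, S. Jasin, and P. V. Singh (2020). Algorithmic transparency with strategic users. arXiv:2008.09283. Published in *Management Science* 69(4), 2023. Our numbering follows the 2020 version.

Whitmeyer, M. (2019). Bayesian elicitation. arXiv:1902.00976.

## A Mathematical Appendix

We use two standard facts (see Boucheron et al. 2013 for the first).

**Bounded differences.** Let $Z$ be a function of independent variables that changes by at most $c_i$ when variable $i$ changes, and let $v\ge\frac14\sum_ic_i^2$. Then $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2v/2}$ for all real $s$. Consequently $\operatorname{Var}Z\le v$, and each tail at distance $u$ from the mean has probability at most $e^{-u^2/(2v)}$. For $Q$ such functions, $\mathbb E\max_j(\mathbb EZ_j-Z_j)\le\sqrt{2v\ln Q}$.

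**Binomial probabilities.** By Stirling's formula, $\Pr[\mathrm{Bin}(k,r)=j]=\exp\{-k\,\mathrm{KL}(j/k\,\|\,r)+o(k)\}$ uniformly in $j$, where KL is binary relative entropy.

### A.1 Proof of Theorem 1

The interval (3) is nonempty because $1-C_L<\lambda$, $1-C_L<1-C_H$, $1-C_H>0$ and $q<\lambda$. Both $\delta_H$ and $\delta_L$ have positive limits.

Let $D$ be an agent's number of listed zeros. Uneducated agents are rejected and do not game. Since $1/k>\varepsilon$, an educated agent repairs all $D$ zeros and obtains $1-\varepsilon D-C_T$. She gets educated when this is positive.

The variable $D$ is $\mathrm{Bin}(k,q)$ for type $H$ and $\mathrm{Bin}(k,\lambda)$ for type $L$. So at most a fraction $\xi_H=e^{-2k\delta_H^2}$ of $H$ types are uneducated, and at most a fraction $\xi_L=e^{-2k\delta_L^2}$ of $L$ types are educated. This gives the bound on $\Lambda$.

For small $\varepsilon$, the educated high state has surplus at least $a_1(1-\xi_H)-b_1\xi_L>0$. Each uneducated state has surplus at most $a_0\xi_H-b_0(q-\xi_L)<0$. The remaining state is empty, so the rule is a best response. ∎

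### A.2 Proof of Proposition 1

Write a rule as $(r_0,r_1)$, where $r_e\in\{\text{none},\text{high},\text{low},\text{all}\}$ says whom it hires at education level $e$. The corresponding values of $U_e$ are $0$, $1-\varepsilon D$, $1-\varepsilon(k-D)$ and $1$. Agents move the whole list to 1 under "high" and to 0 under "low". Otherwise they do not game.

As $\varepsilon\to0$, $\varepsilon D$ concentrates at $q\kappa$ or $\lambda\kappa$. Indifference about education in the limit is a linear equation in $\kappa$, and it is not an identity because $0<C_T<1$. Exclude the finitely many solutions. Then all but a vanishing fraction of the strategic agents of each type choose the same $e$. Call these agents *typical*.

For small $\nu$, and then small $\varepsilon$, Assumptions 1–3 determine the firm's decision in each state:

- With no typical agents, it hires if and only if the feature is high.
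- With typical agents of one type only, it hires if and only if that type is $H$.
- With both types and no gaming, it hires if and only if the feature is high.
- With both types after gaming, it hires if and only if $e=1$.

A low state is thus accepted only if typical $H$ types are alone at that education level and do not game, or if the typical agents there moved to 0. In both cases the high state is also accepted. So "low" never appears after the first round. The remaining transitions are as follows.

| Current rule | Typical agents | Next rule |
|---|---|---|
| (all, any), (none, none) | uneducated, no gaming | (high, high) |
| (none, all) | educated, no gaming | (high, high) |
| (high, none), (high, high) | uneducated, gaming | (none, high) |
| (high, all) | neither type educated | (none, high) |
| (high, all) | both educated | (high, high) |
| (high, all) | only $H$ educated | (none, all) |
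| (high, all) | only $L$ educated | (high, none) |
| (none, high) | only $H$ educated | (none, high) |

Every path in the table reaches the fixed point (none, high) in at most three steps. ∎

### A.3 Proof of Lemma 1

Every pattern on $J$ has probability at least $q^m$. Hence $\mathbb E_LU_e(X)\ge\mathbb E_LF_e(X)\ge q^mM_e$.

Let $w_i=\Pr_p(i\in J)$, so that $\sum_iw_i=m$. If $x_i$ changes, the agent can keep the same $y$ and lose at most $\varepsilon$. She can instead change $y_i$ as well, which preserves her cost and loses at most $w_i$. Thus $U_e$ has bounded differences $\min\{\varepsilon,w_i\}$, whose squares sum to at most $m\varepsilon$. ∎

### A.4 Proof of Theorem 2

**Upper bounds.** The bound $\Pi\le a_1$ is immediate. For the other two, fix an equilibrium. Let $\eta_e$ and $\sigma_e$ be the fractions of $H$ and $L$ types choosing $e$. Let $\Pi_e(J)$ be the firm's payoff from agents with education $e$, given $J$. Put
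$$\Gamma_e(J)=a_e\eta_e-\Pi_e(J)\in[0,a_e\eta_e],\qquad \Gamma_e=\mathbb E\,\Gamma_e(J).$$
We claim that
$$M_e\Gamma_e\ \ge\ b_e\ell_e\ \ge\ b_e\big(\sigma_eq^mM_e-\sqrt{m\varepsilon}/2\big). \tag{5}$$

States with $0<P<1$ have zero surplus. So $\Pi_e(J)$ is the total surplus of the states with $P>0$, and $\Gamma_e(J)$ is at least $b_e$ times the fraction of $L$ types in those states. These agents are hired with probability at most $M_e(J)$. Therefore
$$\mathbb E[M_e(J)\Gamma_e(J)]\ge b_e\ell_e.$$
If $M_e(J)<1$, then $\Pi_e(J)=0$ and $\Gamma_e(J)=a_e\eta_e\ge\Gamma_e$. Hence $\mathbb E[(1-M_e(J))\Gamma_e(J)]\ge(1-M_e)\Gamma_e$, which rearranges to $M_e\Gamma_e\ge\mathbb E[M_e(J)\Gamma_e(J)]$. This proves the first inequality in (5).

An agent choosing $e$ is hired with probability at least $U_e(X)$. So $\ell_e\ge\sigma_e\mathbb E_LU_e-\mathbb E_L|U_e-\mathbb E_LU_e|$, and Lemma 1 gives the second inequality.

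Now take equilibria with $\varepsilon\to0$, and pass to a subsequence along which $M_e,\Gamma_e,\eta_e,\sigma_e$ converge. We use the same symbols for the limits. If $M_e>0$, then (5) gives $\Gamma_e\ge q^mb_e\sigma_e$. If $M_e=0$, hiring at level $e$ vanishes and $\Gamma_e=a_e\eta_e$.

If $C_H>1$, nobody is educated. Then $\Pi=a_0-\Gamma_0\le\max\{0,a_0-q^mb_0\}$, and $a_0-q^mb_0>0$ by Assumption 2.

If $C_L<q^m$, write $\Lambda=(a_1-a_0)\eta_0+\Gamma_0+\Gamma_1$. We always have $\Gamma_1\ge q^mb_1\sigma_1$, since $\sigma_1>0$ requires $M_1\ge C_L>0$. If $M_0>0$, it follows that $\Lambda\ge q^m(b_0\sigma_0+b_1\sigma_1)\ge q^mb_1$. If $M_0=0$, then $\Lambda\ge a_1\eta_0+q^mb_1\sigma_1$, and there are two cases.

- Suppose $a_1\eta_1\le b_1\sigma_1$. Then $\eta_0\ge\sigma_0$, because $a_1>b_1$. So $\Lambda\ge q^mb_1$.
- Suppose $a_1\eta_1>b_1\sigma_1$. Far along the subsequence, every $J$ has an educated state with positive surplus, so $M_1=1$. By Lemma 1, all but a vanishing fraction of $L$ types have $U_1-C_L>(q^m-C_L)/2$, while $U_0\to0$ uniformly. So $\sigma_1=1$ and $\Lambda\ge q^mb_1$.

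**A family of policies for $m\ge2$.** Let $S(z)=1+z+\dots+z^{m-1}$. Choose $\tau\in(0,1]$, $z_2\in(q,1/2]$ and $e^*\in\{0,1\}$. Put $\kappa=\tau S(z_2)<2$ and $k=\lfloor\kappa/\varepsilon\rfloor$.

With probability $\tau$, the set $J$ is a uniform $m$-subset of a list $K$ of size $k$. Otherwise it is a fixed set $J^\circ$ disjoint from $K$. The firm hires if and only if $e=e^*$ and either $J=J^\circ$ or $Y_J$ is all ones.

An agent with education $e^*$ who presents $s$ listed ones is hired with probability $1-\tau+\tau\varphi(s)$, where $\varphi(s)=\binom sm/\binom km$. Since $\varphi$ is nondecreasing and convex, it is optimal to repair all listed zeros or none. Starting from $s<k$ ones, repairing all is better exactly when
$$\tau\,\frac{1-\varphi(s)}{1-s/k}>k\varepsilon .$$
The left side is nondecreasing in $s$, and it tends to $\tau S(z)$ when $s/k\to z<1$. As $S$ is strictly increasing, agents game when their initial share $z$ of listed ones exceeds a threshold that tends to $z_2$.

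The share $z$ concentrates at $\lambda>z_2$ for $H$ types and at $q<z_2$ for $L$ types. Uniformly in $z$,
$$U_{e^*}=\max\{1-\tau(1-z^m),\ 1-\kappa(1-z)\}+o(1), \tag{6}$$
where the first term is the larger for $z<z_2$. We break ties toward no gaming and no education.

**Attaining $a_1$.** Theorem 1 covers $m=1$. If $C_L\ge1>C_H$, hiring exactly the educated agents separates the types. So let $m\ge2$ and $q^m<C_L<1$. Choose
$$q<z_1<z_2<\tfrac12\ \text{ with }\ z_1^m<C_L,\qquad \tau=\frac{1-C_L}{1-z_1^m},\qquad e^*=1.$$
The maximum in (6) is strictly increasing and equals $C_L$ at $z_1$. So $L$ types get educated above a threshold tending to $z_1$, and the threshold for $H$ types is no higher. Almost all $H$ types get educated and game, and almost all $L$ types stay uneducated. Hence $\Pi\to a_1$.

We check the firm's incentives. Each uneducated state holds at least $q^m-o(1)$ of the $L$ types and $o(1)$ of the $H$ types, so its surplus is negative. Each accepted state holds at least $q^m-o(1)$ of the $H$ types and $o(1)$ of the $L$ types, so its surplus is positive.

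It remains to consider an educated state with $J\subset K$ whose pattern contains a zero. Its $H$ types have $z\le z_2+o(1)$, so their fraction is at most $\exp\{-k\,\mathrm{KL}(z_2\|\lambda)+o(k)\}$. Fix $z_3\in(z_1,z_2)$. The $L$ types with $\lfloor kz_3\rfloor$ listed ones get educated, do not game, and show the given pattern with probability bounded away from zero. The fraction of $L$ types in the state is thus at least $\exp\{-k\,\mathrm{KL}(z_3\|q)+o(k)\}$. Since
$$\mathrm{KL}(z_3\|q)<\mathrm{KL}(\tfrac12\|q)=\mathrm{KL}(\tfrac12\|\lambda)<\mathrm{KL}(z_2\|\lambda),$$
the surplus is strictly negative for small $\varepsilon$.

The policy uses $k+m$ candidates, and $\kappa\to(1-C_L)/\lambda$ as $z_1,z_2\downarrow q$. This proves the claim about list length in Section 4.3.

**Attaining $a_{e^*}-q^mb_{e^*}$.** Take $e^*=1$ if $C_L<q^m$, and $e^*=0$ if $C_H>1$.

For $m\ge2$, use $\tau=1$ and $z_2=1/2$. Almost all agents choose $e^*$; when $e^*=1$, this follows from (6) and $C_L<q^m$. Almost all $H$ types game, and almost no $L$ types do. The surplus of each accepted state tends to $a_{e^*}-q^mb_{e^*}>0$. The other states at level $e^*$ have negative limiting surplus.

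If $e^*=0$, the educated states are empty. If $e^*=1$, an uneducated $H$ type has $U_1\le C_H<q^m$, so for small $\varepsilon$ fewer than half of her listed values are ones. That profile is more likely for an $L$ type, who would also stay uneducated. Each uneducated state therefore holds at least as large a fraction of $L$ types as of $H$ types. Since $a_0<b_0$, rejection is optimal.

For $m=1$, give probability $\varepsilon$ to each of $\lfloor1/\varepsilon\rfloor$ candidates, and give the remainder, which is less than $\varepsilon$, to one extra candidate. Hire if and only if $e=e^*$ and the feature is high. Agents at level $e^*$ are indifferent about repairing the main candidates and do not repair the extra one. Let $H$ types repair all the main candidates and $L$ types none.

Here $U_{e^*}(x)=\sum_ip_ix_i$, so again almost everyone chooses $e^*$. For a main candidate, the high state at level $e^*$ has limiting surplus $a_{e^*}-qb_{e^*}>0$, and the low state has no $H$ types. For the extra candidate, the limits are $\lambda a_{e^*}-qb_{e^*}>0$ and $qa_{e^*}-\lambda b_{e^*}<0$. The argument for $m\ge2$ applies to the other education level, with the extra candidate counted as listed. So this is an equilibrium, and its payoff tends to $a_{e^*}-qb_{e^*}$. ∎

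### A.5 Proof of Theorem 3

**Parts 1 and 2.** Let $\Psi=\max_{e,y}F_e(y)$, attained at $(e,y)$. Then $h\le\Psi\le M_e$. Lemma 1 and (2) give $\ell\ge q^m\Psi-C_L$. By (1) and $a_1>b_1$,
$$\Lambda\ge a_1(1-\Psi)+b_1(q^m\Psi-C_L)\ge b_1(q^m-C_L).$$
In part 2, an $L$ type can match $y$ on the list at expected cost at most $\lambda k\varepsilon$. So $\ell\ge\Psi-\lambda k\varepsilon-C_L$, and the same calculation applies.

**Part 3.** We show that if $H$ types game little, one cheap strategy does almost as well as their actual choices, and $L$ types can copy it. The first step is the familiar pigeonhole choice of a gap between scales.

Recall that $w_i=\Pr_p(i\in J)$ and $\sum_iw_i=m$. The $n$ bands
$$\{i:t\varepsilon<w_i\le n^2t\varepsilon\},\qquad t=1,n^2,\dots,n^{2n-2},$$
are disjoint, so one has total weight at most $m/n$. Fix its $t$ and call its members *middle*. Call $i$ *light* if $w_i\le t\varepsilon$ and *heavy* if $w_i>n^2t\varepsilon$. There are at most $m/(n^2t\varepsilon)$ heavy candidates. Define
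$$r_e(y)=\mathbb E_J\big[(1-P(J,e,y_J))\,\mathbf 1\{J\text{ has no middle candidate}\}\big].$$
Then $r_e\le1-F_e\le r_e+m/n$, and changing coordinate $i$ changes $r_e$ by at most $w_i$.

For an assignment $\zeta$ to the heavy candidates, let $r_{e,\zeta}(x)$ be $r_e$ evaluated at $x$ with its heavy coordinates replaced by $\zeta$. This depends only on the light coordinates of $x$. If an agent chooses $(e,Y)$ and $\zeta$ is the heavy part of $Y$, then
$$r_{e,\zeta}(X)\le r_e(Y)+t\varepsilon\,d(X,Y).$$
Averaging over $H$ types gives
$$\mathbb E_H\min_{e,\zeta}r_{e,\zeta}(X)\le1-h+tg .$$

The bounded differences of each $r_{e,\zeta}$ have squares summing to at most $mt\varepsilon$. The logarithm of the number of pairs $(e,\zeta)$ is at most $1+m/(n^2t\varepsilon)$. Therefore
$$\mathbb E_H\max_{e,\zeta}\big(\mathbb E_Hr_{e,\zeta}-r_{e,\zeta}(X)\big)\le\sqrt{mt\varepsilon+m^2/n^2}\le nt\varepsilon+m/n .$$
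Adding the last two displays shows that some fixed pair $(e,\zeta)$ satisfies
$$\mathbb E_Hr_{e,\zeta}\le1-h+n^{2n}(g+\varepsilon)+m/n .$$

The function $r_{e,\zeta}$ is an average of nonnegative functions of at most $m$ coordinates each. Any pattern on those coordinates is at most $\rho^{-m}$ times as likely for type $L$ as for type $H$. Hence $\mathbb E_Lr_{e,\zeta}\le\rho^{-m}\mathbb E_Hr_{e,\zeta}$.

An $L$ type can choose $e$ and set the heavy candidates to $\zeta$, at gaming cost at most $m/(n^2t)\le m/n$. By (2),
$$\ell\ge1-C_L-\frac{2m}n-\rho^{-m}\Big[1-h+n^{2n}(g+\varepsilon)+\frac mn\Big].$$
Multiplying by $\rho^m$ and rearranging,
$$1-h+\rho^m\ell\ge\rho^m(1-C_L)-n^{2n}(g+\varepsilon)-3m/n .$$
Assumption 3 gives $b_1\ge\rho^ma_1$, so (1) completes the proof. ∎

### A.6 Proof of Proposition 2

Given such a $k$, use a list of length $k$ and the shortlist rule. Raising one listed candidate gains an educated $H$ type $q/k\ge\varepsilon$ and an educated $L$ type $\lambda/k>\varepsilon$. So raising all of them is optimal, and education yields $1-k\varepsilon-C_T$. This is nonnegative for $H$ and nonpositive for $L$. Separation is therefore a best response, and the rule is optimal against it.

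Conversely, consider a first-best equilibrium. Take an $H$ type, who is hired with certainty, and let $k$ be the number of candidates she raises. Both feature values have positive probability for both types, so an $L$ type who copies her is also hired with certainty. Deterring this requires $k\varepsilon\ge1-C_L$.

For every $J$ in the support of the policy, she is high with positive probability, so the educated high state is accepted. Education without gaming would thus give her at least $\lambda-C_H$, which forces $k\varepsilon\le q$. Her utility is nonnegative, so $k\varepsilon\le1-C_H$. ∎

### A.7 Proof of Proposition 3

By (1), $\ell\to0$, so the average utility of $L$ types vanishes. Since $\Lambda\ge(a_1-a_0)\eta_0$, the fraction $\eta_0$ of uneducated $H$ types vanishes too.

For $m=1$, the gaming problem separates across candidates:
$$1-U_1(x)=\sum_i\min_{y_i}\big\{p_i\,(1-P(\{i\},1,y_i))+\varepsilon\mathbf 1\{y_i\ne x_i\}\big\}.$$
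Each term is a nonnegative function of one coordinate. Together with (2), this gives
$$\mathbb E_H(1-U_1)\ge\rho\,\mathbb E_L(1-U_1)\ge\rho(1-C_L-\ell).$$
The average utility of $H$ types is at most $\mathbb E_HU_1-C_H+2\eta_0$, which proves the bound. Under Theorem 1, that utility tends to $1-C_H-q\kappa$. This approaches the bound as $\kappa\downarrow(1-C_L)/\lambda$. ∎
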